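# Self-consistent solvency standards for an insurance company with positive transaction cost: uniqueness and self-fulfilling cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dividend problems with a binding solvency constraint, the dividend level is set so that a company which starts there and acts optimally goes bankrupt within $T$ years with probability $\varepsilon$. This rule is circular, because today's level depends on all future levels. The circle is usually closed by assuming that the level is constant. We drop that assumption in the diffusion model with proportional reinsurance, where $\mu<\lambda$ are the loadings of insurer and reinsurer, $\sigma$ is the volatility and $c$ is the discount rate. Levels are continuous in time and at least as high as the unconstrained barrier.

If the retention rule is fixed, the constant level is the only solution, even among history-dependent levels. If $\lambda\ge2\mu$, it is the only solution independent of the company's claims. For sufficiently small transaction cost $\lambda-\mu$ there is a sharp transition. When $8c\sigma^2<5\mu^2$, the constant level is isolated among deterministic solutions, in a Hölder norm, for every binding $\varepsilon$. When $8c\sigma^2>5\mu^2$, there is a continuum of solutions for an interval of risk levels, and there are non-constant periodic solutions for some risk levels.

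## 1. Introduction

The barrier that maximizes the discounted dividends of an insurer may be too low to protect its policy holders. Paulsen [15] (2003) therefore allowed dividends only above a level at which the probability of bankruptcy within a given horizon is acceptable. He, Hou and Liang [9] (2008) added cheap reinsurance to this problem. Liang and Yao [13] (2010) treated reinsurance with a positive transaction cost, in the model of Taksar and Zhou [17] (1998). They found a unique constant level $b^*$ at which the company's own optimal policy has exactly the permitted probability of bankruptcy. Constraints of the same kind are studied by Bai, Hunting and Paulsen [2] (2012) and Avanzi, Chen, Henriksen and Wong [1] (2022).

All these papers take the level to be constant, but the solvency rule itself does not require this. The capital needed today depends on future dividends and future reinsurance. These depend in turn on the capital that will be required in the future. The rule is thus a fixed point equation for a whole process, and it defines a capital standard only if that equation has a single solution. This paper asks whether it does.

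The answer depends on reinsurance. For a regular diffusion with fixed Lipschitz coefficients, we prove that every continuous adapted solution is constant. This settles the case $\lambda\ge2\mu$ for standards independent of the company's claims. For $\mu<\lambda<2\mu$ the company changes its retention in response to the standards it expects. We reduce local uniqueness among deterministic standards to the zeros of one analytic function, and we analyze this function for small transaction cost. This gives the threshold $8c\sigma^2=5\mu^2$. Above it, a model with constant coefficients has, for suitable risk levels, perpetual cycles in required capital that are sustained by expectations alone.

Other work treats constraints differently. Grandits [7] (2015) imposes a ruin constraint at the initial date only. Christensen and Lindensjö [5] (2019) and Strini and Thonhauser [16] (2021) construct stationary time-consistent equilibria under a moment constraint and a ruin penalty, respectively. That risk-sensitive regulation can destabilize behaviour is a theme of Daníelsson, Shin and Zigrand [6] (2004), where the feedback passes through market prices. Here all prices are fixed. From economic dynamics we borrow the ideas of reading uniqueness from characteristic roots (Blanchard and Kahn [4]) and of obtaining cycles by Hopf bifurcation (Benhabib and Nishimura [3]).

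Section 2 sets up the model, and Section 3 states and interprets the main results. Section 4 treats a fixed retention rule, and Section 5 evaluates the threshold in examples. Section 6 collects properties of the probability of bankruptcy under a moving standard. They are used in Section 7 and proved in Section 8. The appendix describes the stationary solution.

## 2. Mathematical model of the company and its solvency standard

Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Fix $\mu,\sigma,c,T>0$ and $\lambda>\mu$, and put $\delta=\lambda-\mu$. A policy consists of a progressive retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$. The reserve satisfies
$$dR_t=(\lambda a_t-\delta)\,dt+\sigma a_t\,dW_t-dL_t ,$$
and bankruptcy occurs at $\tau=\inf\{t:R_t\le0\}$.

Let $b_0$ be the optimal barrier without constraints [17]. If dividends are allowed only above a constant $b\ge b_0$, it is optimal to reflect at $b$ and use a feedback retention $A(x)$ [13]. The function $A$ does not depend on $b$ (see the appendix), and $A\equiv1$ if $\lambda\ge2\mu$. Write $g$ for the value of this policy and $\psi^b(r,x)$ for its probability of bankruptcy by time $r$ from reserve $x$.

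By [13, Sections 4 and 6], $\psi^b(T,b)$ is continuous in $b$ and decreases strictly to $0$. We assume that the constraint binds:
$$0<\varepsilon<\psi^{b_0}(T,b_0).\tag{2.1}$$
Then $\psi^{b^*}(T,b^*)=\varepsilon$ for exactly one $b^*>b_0$.

A *standard* is a continuous adapted process $B\ge b_0$. Under $B$ the company must satisfy $\int I_{\{R_t<B_t\}}dL_t=0$. Started at a stopping time $S$, it takes $B$ as given and maximizes $\mathbf E[\int_{[S,\tau)}e^{-c(t-S)}dL_t\mid\mathcal F_S]$.

**Definition 2.1.** A standard $B$ is *self-consistent* if, for every bounded stopping time $S$, there is an optimal policy from reserve $B_S$ at time $S$ such that
$$\mathbf P[\tau\le S+T\mid\mathcal F_S]=\varepsilon .\tag{2.2}$$

The constant $b^*$ is self-consistent. We call $B$ *independent of the claims* if $(\mathcal F_t)$ is generated by $W$ and an independent filtration $(\mathcal G_t)$ to which $B$ is adapted. This includes deterministic standards.

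Let $C^{5/4}$ and $C^{7/4}$ be the spaces of bounded functions of time whose derivative is bounded and uniformly Hölder with exponent $1/4$ and $3/4$, respectively. We write $\|\cdot\|$ for the norm of $C^{5/4}$.

- We call $b^*$ *isolated* if some neighbourhood of it in $C^{5/4}[0,\infty)$ contains no other deterministic self-consistent standard.
- We call $b^*$ *indeterminate* if every number close enough to $b^*$ is the initial value of a deterministic self-consistent standard that converges exponentially to $b^*$.

## 3. Main results

**Theorem 3.1.** *Assume (2.1) and $\lambda\ge2\mu$. Then $B\equiv b^*$ is the only self-consistent standard that is independent of the claims.*

When the retention rule is fixed, independence is not needed; see Theorem 4.1. For $\mu<\lambda<2\mu$ and $b>b_0$, formula (6.3) below gives a function $\chi_b(z)$ on $\{\operatorname{Re}z\le0\}$ in terms of the stationary model.

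**Theorem 3.2.** *Assume (2.1) and $\mu<\lambda<2\mu$.*

*(i) If $\chi_{b^*}$ has no zero with $\operatorname{Re}z\le0$, then $b^*$ is isolated.*

*(ii) If $\chi_{b^*}$ has a zero with $\operatorname{Re}z<0$, then $b^*$ is indeterminate.*

**Theorem 3.3.** *Fix $\mu,\sigma,c,T>0$ with $8c\sigma^2\ne5\mu^2$. There is $\delta_0\in(0,\mu)$ such that the following holds for every transaction cost $\delta\in(0,\delta_0)$.*

*(i) If $8c\sigma^2<5\mu^2$, then $b^*$ is isolated for every $\varepsilon$ satisfying (2.1).*

*(ii) If $8c\sigma^2>5\mu^2$, then $b^*$ is indeterminate for all $\varepsilon$ in the nondegenerate interval defined by*
$$(\log(1/\delta))^{2/3}\le b^*\le(\log(1/\delta))^{3/4}.\tag{3.1}$$
*As $\delta$ varies, these intervals cover all sufficiently small $\varepsilon$.*

*(iii) If $8c\sigma^2>5\mu^2$, then for some $\varepsilon$ satisfying (2.1) there is a deterministic self-consistent standard that is periodic and not constant.*

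These results have the following economic reading.

(1) When reinsurance is expensive or cannot be adjusted, constancy of the standard follows from the solvency rule.

(2) When reinsurance is nearly cheap, expectations matter. A high expected standard makes additional reserves worth less, especially for a company close to paying dividends. The company then buys more reinsurance, which lowers its risk and hence the standard required today. This feedback acts with a delay, and it produces oscillations if it is strong enough.

(3) The strength of the feedback is governed by
$$\kappa_0=\sqrt{1+2c\sigma^2/\mu^2}-1,$$
and the threshold is $\kappa_0=1/2$. Impatient shareholders, volatile claims and thin loadings all raise $\kappa_0$.

**Remark 3.1.** For $\mu<\lambda<2\mu$ our uniqueness results are local and concern deterministic standards. For intermediate transaction costs we have only the criterion of Theorem 3.2. The risk levels constructed in Theorem 3.3(ii) and (iii) tend to zero with $\delta$, and we do not estimate $\delta_0$.

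## 4. Analysis of the solvency standard under a fixed retention rule

**Theorem 4.1.** *Let $\bar\mu$ and $\bar\sigma>0$ be Lipschitz functions, let $\varepsilon\in(0,1)$, and let $B$ be any positive continuous adapted process. Consider*
$$dR_t=\bar\mu(R_t)\,dt+\bar\sigma(R_t)\,dW_t-dL_t,$$
*where $L$ reflects $R$ downward at $B$. If (2.2) holds for the solution started from $B_S$ at every bounded stopping time $S$, then $B$ is a deterministic constant.*

*Proof.* Let $\beta$ be the essential infimum of $\inf_tB_t$. Reflection lowers the reserve, and an unreflected reserve started near $0$ is ruined before $T$ with probability near $1$. Hence $\beta>0$.

Let $\psi(r,x)$ be the probability of bankruptcy under reflection at the constant $\beta$. Put $\psi(r,x)=\psi(r,\beta)$ for $x>\beta$, and let $f(r)=\partial_r\psi(r,\beta)$. By Kent [11], the passage time from $\beta$ to $0$ is a sum of independent exponential variables. Their rates are the eigenvalues of minus the generator, with a Dirichlet condition at $0$ and a Neumann condition at $\beta$. If $\Lambda$ is the smallest rate, it follows that
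$$0<f\le\Lambda,\qquad e^{\Lambda r}f(r)\ \text{is nondecreasing on }(0,\infty).\tag{4.1}$$
The eigenfunction $w$ for $\Lambda$, normalized by $w(\beta)=1$, increases from $0$ to $1$.

Let $R$ be reflected at $B$, and let $S$ be a bounded stopping time. Dividends are paid only where $\psi_x=0$. On $\{S<\tau,\ R_S\ge\beta\}$, Itô's formula therefore gives
$$\mathbf P[\tau\le S+r\mid\mathcal F_S]=\psi(r,\beta)-Z_S(r),$$
where
$$Z_S(r)=\mathbf E\Big[\int_0^rf(r-s)I_{\{R_{S+s}>\beta,\ S+s<\tau\}}\,ds\,\Big|\,\mathcal F_S\Big].$$
Put $\Delta=\psi(T,\beta)-\varepsilon$. If $R_S=B_S$, then $Z_S(T)=\Delta$, so $\Delta\ge0$. In general $R_S\le B_S$, and comparison with the solution started from $B_S$ gives $Z_S(T)\le\Delta$. By (4.1),
$$Z_S(T-s)\le e^{\Lambda s}\Delta,\qquad0\le s\le T.\tag{4.2}$$

We show that $\Delta=0$. For small $\eta>0$, choose $t$ such that $\{B_t\le\beta+\eta^2\}$ has positive probability. Start $R$ from $B_t$ and work on this event, conditionally on $\mathcal F_t$. Constants below do not depend on $\eta$.

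Let $U$ be the time taken to leave $(\beta-\eta,\beta+\eta)$. Until then, $(\beta+\eta-R)^2$ has drift bounded below by a positive constant, and dividends increase it. Hence $\mathbf EU\le C\eta^2$. It follows that $\mathbf ER_{t+U}\le\beta+C\eta^2$, so the exit is at the lower end with probability at least $1/3$.

Put $U'=0$ after an exit at the upper end. After an exit at the lower end, let $U'$ be the time taken to return to $\beta$, with $U'=\infty$ if bankruptcy comes first. No dividends are paid during this return. Optional stopping gives
$$w(\beta-\eta)=\mathbf E_{\beta-\eta}[e^{\Lambda U'};U'\le T]+e^{\Lambda T}\,\mathbf E_{\beta-\eta}[w(R_T);\ 0<R<\beta\text{ on }[0,T]].$$
By the parabolic Hopf lemma, the last term is at least $\eta/C$. Averaging over the two exits, we obtain $\mathbf E[e^{\Lambda U'};U'\le T]\le1-\eta/(3C)$.

No time is spent above $\beta$ during the return. Splitting $Z_t(T)$ at $t+U+U'$ and using (4.2), we find
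$$\Delta\le\Lambda\,\mathbf EU+\Delta\,\mathbf E[e^{\Lambda(U+U')};U+U'\le T]\le C'\eta^2+\Delta\Big(1-\frac{\eta}{3C}\Big).$$
Letting $\eta\to0$ gives $\Delta=0$.

Thus $Z_t(T)=0$ for the solution started from $B_t$, for every $t$. Since $f>0$ and $R$ is continuous, $B_t=\beta$ almost surely. $\square$

## 5. Numerical examples

Take $c=0.05$. The first three rows below use values of $(\mu,\sigma^2)$ from [13, Section 5].

| $\mu$ | $\sigma^2$ | $\kappa_0$ | Conclusion for small $\delta$ |
|---|---|---|---|
| 1 | 50 | 1.449 | indeterminacy and cycles for suitable $\varepsilon$ |
| 2 | 100 | 0.871 | indeterminacy and cycles for suitable $\varepsilon$ |
| 2 | 50 | 0.500 | boundary case, not decided |
| 3 | 50 | 0.247 | $b^*$ isolated for every binding $\varepsilon$ |

With the reinsurance loading $\lambda=6$ used in [13], Theorem 3.1 applies to all four rows.

## 6. Properties of the probability of bankruptcy under a moving standard

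The statements of this section are proved in Section 8.

**Lemma 6.1.** *Let $\lambda\ge2\mu$, and let $B$ be a standard independent of the claims. Then the unique optimal policy has $a=1$ and reflects the reserve at $B$.*

From now on in this section, $\mu<\lambda<2\mu$ and $b>b_0$. For $M\in L^1(0,\infty)$ we write
$$(M\phi)(t)=\int_0^\infty M(s)\phi(t+s)\,ds,\qquad \hat M(z)=\int_0^\infty e^{zs}M(s)\,ds\quad(\operatorname{Re}z\le0).$$
Let $J(s)=(\pi s)^{-1/2}e^{-s}$, so that $\hat J(z)=(1-z)^{-1/2}$. By the multiplier and lifting theorems for Hölder spaces [18, Section 2.3], $J$ is an isomorphism from $C^{5/4}(\mathbb R)$ onto $C^{7/4}(\mathbb R)$. Its inverse is
$$J^{-1}\phi(t)=\phi(t)+\frac1{2\sqrt\pi}\int_0^\infty\big(\phi(t)-\phi(t+s)\big)s^{-3/2}e^{-s}\,ds.\tag{6.1}$$

**Proposition 6.1.** *For small $\phi\in C^{5/4}(\mathbb R)$, the optimal policy under $B=b+\phi$ is unique and of feedback form. Let $F_b(\phi)(t)$ be its probability of bankruptcy by time $t+T$, starting from $B(t)$ at time $t$. There are $C_b>0$ and $M_b\in L^1(0,\infty)$, both continuous in $b$, such that*
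$$F_b(\phi)=\psi^b(T,b)-C_bJ\big[\phi+M_b\phi-\mathcal R_b(\phi)\big],\qquad\|\mathcal R_b(\phi)\|=o(\|\phi\|),\tag{6.2}$$
*locally uniformly in $b$. The map $\mathcal R_b$ commutes with time shifts, and $\mathcal R_b(\phi)(t)$ depends only on $\phi|_{[t,\infty)}$. On a small ball, $\mathcal R_b(\phi)$ is jointly continuous in $(b,\phi)$ for locally uniform convergence.*

Define $\chi_b(z)=C_b\hat J(z)(1+\hat M_b(z))$. To compute it, we use the coordinate
$$\xi(x)=\int_0^x\frac{dx'}{\sigma A(x')}.$$
Let $m$ be the reserve at which $A$ reaches $1$, and put
$$\ell=\xi(m),\qquad d=\xi(b),\qquad y=d-\ell,\qquad\kappa=\frac{\sigma^2}{\lambda}g_{xx}(b-),$$
$$\theta=\frac\lambda\sigma,\qquad\nu_1=\frac\theta2-\frac c\theta,\qquad\nu_2=\frac\mu\sigma,\qquad\rho_j=\sqrt{\nu_j^2+2c},\qquad r_j=r_j(z)=\sqrt{\rho_j^2-2z}.$$
A prime on a function of the reserve denotes $\partial_\xi$. The stationary generator is $\mathcal A=\frac12\partial_\xi^2+\nu\partial_\xi$, where $\nu=\nu_1$ on $(0,\ell)$ and $\nu=\nu_2$ on $(\ell,d)$.

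In this coordinate, let $f=\partial_r\psi^b$ and $q=-(\psi^b)'$. Let $P(s,\xi)$ be the density at time $s$ of the surviving reserve started at $d$, and put $\Phi=\frac12P'-\nu P$. Then $\Phi(s,\xi)=\partial_s\mathbf P_d[\xi_{s\wedge\tau}\le\xi]$. This is nonnegative, because a diffusion started at its highest state decreases stochastically in time.

Define four nonnegative kernels, supported on $(0,T)$:
$$k(s)=P(s,d)f(T-s,d),\qquad k_1(s)=P(s,\ell)f(T-s,\ell)+\Phi(s,\ell)q(T-s,\ell),$$
$$k_2(s)=P(s,\ell)q(T-s,\ell),\qquad k_3(s)=f(s,d)q(T-s,0).$$
Finally, let $v_z$ solve $\mathcal Av_z=(c-z)v_z$ with $v_z(0)=0$, and put $h_z=v_z'/g'$. We normalize by $h_z(d)=1$. This is possible because the Dirichlet–Neumann eigenvalues of $\mathcal A$ are negative.

**Lemma 6.2.** *For $\operatorname{Re}z\le0$,*
$$\sigma\chi_b=\hat k+\kappa\Big[h_z(\ell)\hat k_1+\big(\nu_1h_z(\ell)-\tfrac12h_z'(\ell)\big)\hat k_2-h_z(0)\hat k_3\Big].\tag{6.3}$$
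*Moreover $\hat k_1(0)+\nu_1\hat k_2(0)=\hat k_3(0)$.*

In the next two lemmas $\mu,\sigma,c,T$ are fixed and $\delta$ is small. All estimates are uniform in $b>b_0$ and $\operatorname{Re}z\le0$.

**Lemma 6.3.** *We have $|h_z|\le1$ and $|h_z'(\ell)|\le C(1+|z|)|h_z(\ell)|$. Moreover*
$$h_z(\ell)=E_2\,e^{-y(r_2-\rho_2)},\qquad h_z(0)=E_1\,h_z(\ell)\,e^{-\ell(r_1-\rho_1)},$$
*where $E_1$ and $E_2$ are bounded and tend to $1$ as $(\delta,z)\to(0,0)$.*

**Lemma 6.4.** *The function $\hat k$ has no zeros, and as $\delta\to0$,*
$$\Theta_b(z):=\frac{\sigma\chi_b(z)}{\hat k(z)}=1+\kappa\big(h_z(\ell)-h_z(0)\big)+o(1).$$

## 7. Proof of the main results

**Proof of Theorem 3.1.** By Lemma 6.1, Theorem 4.1 applies with $\bar\mu=\mu$ and $\bar\sigma=\sigma$. So $B$ is constant, and (2.2) forces $B=b^*$. $\square$

**Proof of Theorem 3.2.** We take $b=b^*$ and omit the subscript. Extend functions from $[0,\infty)$ to $\mathbb R$ by a fixed bounded extension operator of reflection type. Every operator in (6.1) and (6.2) uses only future values. Hence, for small $\phi$, the standard $b^*+\phi$ is self-consistent exactly when
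$$\phi+M\phi=\mathcal R(\phi)\quad\text{on }[0,\infty).\tag{7.1}$$
The strong Markov property passes from deterministic starting times to stopping times.

(i) The Paley–Wiener theorem [8, Chapter 2] states that if $1+\hat M$ has no zero in $\{\operatorname{Re}z\le0\}$, then $I+M$ has an inverse $I+\tilde M$ with $\tilde M\in L^1(0,\infty)$. So (7.1) gives $\|\phi\|=o(\|\phi\|)$, and every small solution is zero.

(ii) Let $z_0$ be a zero with $\operatorname{Re}z_0<0$, and put $\phi_0(t)=\operatorname{Re}e^{z_0t}$. Then $(I+M)\phi_0=0$ and $\phi_0(0)=1$. Zeros in the open half-plane are isolated, so we can choose $\gamma\in(0,-\operatorname{Re}z_0)$ with no zero on the line $\operatorname{Re}z=-\gamma$. Put
$$\|\phi\|_\gamma=\sup_{t\ge0}e^{\gamma t}\|\phi\|_{C^{5/4}[t,\infty)} .$$
Applying (6.2) on each half-line $[t,\infty)$ gives $\|\mathcal R(\phi)\|_\gamma=o(\|\phi\|_\gamma)$.

Conjugation by $e^{\gamma t}$ turns $I+M$ into an operator with nonvanishing symbol $1+\hat M(-\gamma+i\omega)$. By Wiener's lemma [8, Chapter 2], its inverse on $\mathbb R$ is the identity plus a convolution with an integrable kernel. Extending, inverting and restricting gives a right inverse $G$ of $I+M$ on $[0,\infty)$, bounded for $\|\cdot\|_\gamma$. After subtracting a multiple of $\phi_0$, we may assume $(G\phi)(0)=0$ for all $\phi$.

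For small real $\eta$, the map $\phi\mapsto\eta\phi_0+G\mathcal R(\phi)$ sends the ball $\{\|\phi\|_\gamma\le2|\eta|\,\|\phi_0\|_\gamma\}$ into itself. For locally uniform convergence, this convex ball is compact and the map is continuous. The Schauder–Tychonoff theorem gives a fixed point. It solves (7.1), decays exponentially and satisfies $\phi(0)=\eta$. $\square$

**Proof of Theorem 3.3.** (i) By the appendix, $0<\kappa<\kappa_0<1/2$. Lemmas 6.3 and 6.4 give $|\Theta_b-1|\le2\kappa_0+o(1)<1$, uniformly in $b$ and $z$. Theorem 3.2(i) applies.

For (ii) and (iii) we have $\kappa_0>1/2$. If $\delta\to0$ and $y\to\infty$, then $\kappa\to\kappa_0$ and
$$\Theta_b(z)=1+\kappa_0e^{-y(r_2-\rho_2)}\big(1-e^{-\ell(r_1-\rho_1)}\big)+o(1)\tag{7.2}$$
uniformly in $z$. Indeed $E_1,E_2\to1$ when $z\to0$, while $e^{-y(r_2-\rho_2)}\to0$ when $z$ stays away from $0$. We also use
$$r_j-\rho_j=-\frac z{\rho_j}-\frac{z^2}{2\rho_j^3}+O(|z|^3).\tag{7.3}$$

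(ii) By the appendix, (3.1) implies $y/\ell\to0$ and $y^2/\ell\to\infty$. Since $|1-\kappa_0|<\kappa_0$, there is $\vartheta$ near $\pi$ with
$$0<|1+\kappa_0e^{i\vartheta}|<\kappa_0 .$$
Let $\omega$ be a multiple of $2\pi\rho_1/\ell$ nearest to $\rho_2\vartheta/y$. Then $\omega y/\rho_2\to\vartheta$ and $\omega^2\ell\to0$. By (7.2) and (7.3),
$$\Theta_b(i\omega+\rho_1s/\ell)\longrightarrow1+\kappa_0e^{i\vartheta}(1-e^s),$$
locally uniformly in $\{\operatorname{Re}s<0\}$ and uniformly over (3.1). The limit has a zero in this half-plane by the choice of $\vartheta$. By Hurwitz's theorem, $\chi_b$ has a zero with $\operatorname{Re}z<0$ for small $\delta$, and Theorem 3.2(ii) applies.

For $b=(\log(1/\delta))^{3/4}$, the probability $\psi^b(T,b)$ is positive and continuous in $\delta$. It tends to $0$, because $\ell\to\infty$ while $\nu$ stays bounded. So it takes every sufficiently small positive value.

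(iii) We first locate a root on the imaginary axis none of whose other multiples, apart from its conjugate, is a root. For $w>0$ put
$$p_1(w)=\kappa_0e^{-w^2/(2\rho_2^3)},\qquad p_2(w)=p_1(w)e^{-w^2/(2\rho_1^3)},$$
with $\rho_1$ evaluated here at $\delta=0$. The sum $p_1+p_2$ decreases from $2\kappa_0>1$ to $0$. Fix $w$ slightly below the point where it equals $1$, so that
$$p_1(w)-p_2(w)<1<p_1(w)+p_2(w),\qquad p_1(2w)+p_2(2w)<1 .$$
The numbers $1,p_1(w),p_2(w)$ are the sides of a nondegenerate triangle. Hence the map
$$(\vartheta_1,\vartheta_2)\mapsto\zeta=1+p_1(w)e^{i\vartheta_2}-p_2(w)e^{i(\vartheta_1+\vartheta_2)}$$
has a zero at which it is a local diffeomorphism. We regard $\vartheta_1,\vartheta_2$ as functions of $\zeta$ on a fixed disc $|\zeta|\le\zeta_0$.

With $n_j=\lfloor w\sqrt\ell/(2\pi\rho_j)\rfloor$, define
$$\omega=\frac{\rho_1(2\pi n_1+\vartheta_1)}{\ell},\qquad y=\frac{\rho_2(2\pi n_2+\vartheta_2)}{\omega},\qquad b=m+\sigma y .$$
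Then $\omega\sqrt\ell\to w$ and $y/\ell\to1$. Note that $\operatorname{Re}r_j(i\omega)$ increases with $|\omega|$. For small $\delta$, (7.2) and (7.3) therefore give, on the whole disc,
$$|\Theta_b(i\omega)-\zeta|\le\zeta_0/2,\qquad\chi_b(in\omega)\ne0\quad\text{for all integers }n\ne\pm1.\tag{7.4}$$
Fix such a $\delta$.

Let $\mathcal X$ be the space of real $2\pi$-periodic $C^{5/4}$ functions without Fourier modes $\pm1$. We seek
$$\phi(t)=\eta\big(\cos\omega t+X(\omega t)\big),\qquad X\in\mathcal X,\quad\|X\|\le1 .$$
In the variable $\omega t$, the operator $M_b$ is convolution on the circle with an integrable kernel. It is therefore compact, and it is norm continuous in $\zeta$. By (7.4) and the Fredholm alternative, $I+M_b$ is invertible on $\mathcal X$, uniformly on the disc.

Let $\mathcal R^{(1)}$ be the first Fourier coefficient of $\mathcal R_b(\phi)$, and let $\mathcal R^\perp$ be its component in $\mathcal X$. Consider the map
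$$(X,\zeta)\longmapsto\Big(\eta^{-1}(I+M_b)^{-1}\mathcal R^\perp,\ \ \zeta-\Theta_b(i\omega)+\frac{2\sigma C_b\hat J(i\omega)}{\eta\,\hat k(i\omega)}\,\mathcal R^{(1)}\Big).$$
By (6.2) and (7.4), for small $\eta>0$ it sends $\{\|X\|\le1\}\times\{|\zeta|\le\zeta_0\}$ into itself. For uniform convergence, this convex set is compact and the map is continuous. So there is a fixed point.

At a fixed point, all Fourier coefficients of $\phi+M_b\phi-\mathcal R_b(\phi)$ vanish. Thus $b+\phi$ is self-consistent for $\varepsilon=\psi^b(T,b)$. It is periodic, and it is not constant because its first Fourier coefficient is $\eta/2$. $\square$

## 8. Proof of the lemmas and the proposition

Write $\mathcal L^a=\frac12\sigma^2a^2\partial_x^2+(\lambda a-\delta)\partial_x$. We use the linear parabolic Schauder estimates with Dirichlet and Neumann conditions [14].

### Proof of Lemma 6.1

Condition on $\mathcal F_S\vee\mathcal G_\infty$. Then $W$ remains a Brownian motion after $S$, so we may assume that $B$ is deterministic and $S=0$.

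Choose smooth $B^n$ with $b_0\le B^n\le B$, such that $B^n=b_0$ for $t\ge n$ and $B^n\to B$ locally uniformly. Let $v(t,x)$ be the value of taking $a=1$ and reflecting at $B^n$. On $0\le x\le B^n(t)$ it is smooth, and
$$v_t+\mathcal L^1v=cv,\qquad v(t,0)=0,\qquad v_x(t,B^n(t))=1 .$$
Above $B^n$ it has slope $1$.

Let $g_0$ be the unconstrained value function. Then $0\le v\le g_0$, with $v=g_0$ for $t\ge n$. Hence $0\le v_x(t,0)\le\partial_xg_0(0)$. The function $\partial_xg_0$ is a $C^1$, piecewise smooth supersolution of the equation satisfied by $v_x$, and it equals $1$ on $[b_0,\infty)$. The maximum principle gives $0\le v_x\le\partial_xg_0$. Equality holds at $B^n$, so $v_{xx}(t,B^n(t)-)\ge0$.

The function $2\mu v_x+\sigma^2v_{xx}$ solves the same equation. It vanishes at $0$, and it is nonnegative at $B^n$ and for $t\ge n$. So it is nonnegative everywhere. Since $\lambda\ge2\mu$, below $B^n$ we obtain
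$$cv-v_t-\mathcal L^av=(1-a)\big[\lambda v_x+\tfrac12\sigma^2(1+a)v_{xx}\big]\ge\mu(1-a)^2v_x .$$
Above $B^n$,
$$cv-v_t-\mathcal L^av=\lambda(1-a)+\tfrac12\sigma^2v_{xx}(t,B^n(t)-)+c(x-B^n(t)).\tag{8.1}$$

Let $p_*(t,x)>0$ be the expected discount factor at the first time the uncontrolled reserve is at or above $B$, counted only if this precedes bankruptcy. The Feynman–Kac formula gives $v_x\ge p_*$ for every $n$. A policy allowed under $B$ pays only where $v_x=1$. Itô's formula therefore gives
$$\mathbf E\int_0^\tau e^{-ct}dL_t+\mathbf E\int_0^\tau e^{-ct}\big[\mu(1-a_t)^2p_*(t,R_t)+c(R_t-B_t)^+\big]dt\le v(0,x).$$

Reflection at $B^n$ pays $\sup_{s\le t}(x+\mu s+\sigma W_s-B^n_s)^+$ by time $t$, and it causes bankruptcy no later than reflection at $B$. By dominated convergence, the upper limit of $v(0,x)$ as $n\to\infty$ is at most the value of reflection at $B$. That policy is therefore optimal. Every optimal policy has $a=1$ almost everywhere and $R\le B$ before $\tau$. Since it pays only at $B$, it is the reflection. $\square$

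### Proof of Proposition 6.1

*Step 1. The optimal policy.* Put
$$H(v_1,v_2)=\max_{a\in[0,1]}\big[\tfrac12\sigma^2a^2v_2+(\lambda a-\delta)v_1\big].$$
For $v_1>0$ the unique maximizer is $1/\max\{1,-\sigma^2v_2/(\lambda v_1)\}$. It is locally Lipschitz, and hence so is $DH$. We solve
$$V_t+H(V_x,V_{xx})=cV,\qquad V(t,0)=0,\qquad V_x(t,B(t))=1.\tag{8.2}$$

Let $m_1=(m+b_0)/2$. Take a smooth function $\iota$ equal to $0$ on $[0,m_1]$ and to $1$ on $[b_0,\infty)$. The substitution $x\mapsto x+\phi(t)\iota(x)$ moves the problem to the strip $\mathbb R\times[0,b]$, where we now work. For functions near $g$ the maximizer is $1$ on $[m_1,b]$, so the equation is linear there.

Let $\mathcal H^{\alpha}$ denote the parabolic Hölder space of order $\alpha$ in $x$ and $\alpha/2$ in $t$. Since $c>0$, the operator $\partial_t+\mathcal A-c$ with homogeneous boundary conditions is an isomorphism from $\mathcal H^{5/2}$ onto $\mathcal H^{1/2}$. The substitution changes the coefficients by $O(\|\phi\|)$ in $\mathcal H^{1/2}$.

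Suppose $U$ has small norm $\eta$ in $\mathcal H^{5/2}$. Since $g_{xx}$ is Lipschitz, the increments of
$$DH(g_x+U_x,\,g_{xx}+U_{xx})-DH(g_x,g_{xx})$$
over parabolic distance $r$ are at most $C\min\{\eta,\ r+\eta r^{1/2}\}$. So its $\mathcal H^{1/2}$ norm is at most $C\eta^{1/2}$. The contraction principle now gives a unique solution $V=g+U$ near $g$, with
$$U=U^1+O(\|\phi\|^{3/2})\quad\text{in }\mathcal H^{5/2},$$
where $U^1$ is bounded and linear in $\phi$. The function $v=U^1-\phi\iota g_x$ solves
$$v_t+\mathcal Av=cv,\qquad v(t,0)=0,\qquad v_x(t,b)=-g_{xx}(b-)\phi(t).\tag{8.3}$$

Let $a^\phi(t,x)$ be the maximizer. Difference quotients in $t$ show that $V_t$ is locally in $\mathcal H^{5/2}$ for $x<m_1$. Equation (8.2) then shows that $V_{xx}$ is locally Lipschitz in $x$ there, so $a^\phi$ is Lipschitz in $x$. The reflected equation with retention $a^\phi$ therefore has a unique strong solution.

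In the original coordinates, extend $V$ with slope $1$ above $B$. As $g_{xx}(b-)>0$, the analogue of (8.1) is strictly positive. Below $B$ the maximizer is unique. Itô's formula shows that retention $a^\phi$ with reflection at $B$ is the unique optimal policy.

For $x$ away from $m$ in $[0,m)$, the function $H$ is smooth at the relevant arguments. Repeated Schauder estimates give
$$\|V-g\|_{C^j(\mathbb R\times[0,m/2])}\le C_j\|\phi\|\quad\text{for every }j.\tag{8.4}$$
At $x=0$, (8.2) reads $H=0$, which forces $a^\phi(t,0)=2\delta/\lambda=A(0)$. Hence $|a^\phi-A|\le C\|\phi\|x$. Outside any fixed neighbourhood of $m$,
$$a^\phi-A=\alpha+O(\|\phi\|^{3/2}),\qquad\alpha=\frac{\sigma^2}{\lambda}A^2\,\partial_x\Big(\frac{v_x}{g_x}\Big)I_{\{x<m\}}.\tag{8.5}$$

*Step 2. Expansion in the uniform norm.* Let $\mathcal A^\phi$ be the generator of the optimal reserve on the strip. Let $\Psi^\phi(t,x;u)$ be its probability of bankruptcy by time $u$, where $u-t\le2T$. Thus $\Psi^0(t,x;u)=\psi^b(u-t,x)$.

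Scaled Schauder estimates give $|\partial_x^j\psi^b(r,x)|\le C(x+\sqrt r)^{-j}$ for $j=1,2$. By Itô's formula,
$$D:=\Psi^\phi-\Psi^0=\mathbf E^\phi_{t,x}\int_t^{u\wedge\tau}(\mathcal A^\phi-\mathcal A)\Psi^0\,ds .$$
Let $Q$ be the part of the integrand that is linear in $\phi$. Both the integrand and $Q$ are bounded by $C\|\phi\|(u-s)^{-1/2}$. Outside fixed neighbourhoods of $\{x=m\}$ and $\{s=u\}$, they differ by $O(\|\phi\|^{3/2})$, and the functions $Q/\|\phi\|$ are equicontinuous in $x$.

By uniform ellipticity, the expected time spent within distance $\eta$ of $m$ is $O(\eta)$. The coefficients of $\mathcal A^\phi$ converge uniformly to the Lipschitz coefficients of $\mathcal A$. So the reserves and the times $\tau\wedge u$ converge in probability, uniformly in the starting point. Shrinking the two neighbourhoods, we conclude that
$$D=D^1+o(\|\phi\|)\quad\text{uniformly},\qquad D^1=\mathbf E^0_{t,x}\int_t^{u\wedge\tau}Q\,ds.\tag{8.6}$$

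*Step 3. Regularity in the deadline $u$.* We claim that, for every $j$,
$$|\partial_u^jD|\le C_j\|\phi\|\qquad\text{for }x\ge m/2.\tag{8.7}$$

On $[0,m/2]$, differentiation of (8.2) gives $(\partial_t+\mathcal A^\phi)V_x=cV_x$, and $\sigma a^\phi V_{xx}=-\theta V_x$. So marginal value is a geometric Brownian motion there, as in portfolio theory [10]. In the coordinate $\xi=\theta^{-1}\log(V_x(t,0)/V_x(t,x))$, the reserve is a Brownian motion with drift
$$\dot N(t)=\nu_1+\theta^{-1}\partial_t\log V_x(t,0).$$

For $s>t$ let
$$K(t,\xi;s)=\frac{\xi+N(s)-N(t)}{\sqrt{2\pi(s-t)^3}}\exp\Big(-\frac{(\xi+N(s)-N(t))^2}{2(s-t)}\Big),$$
and put $K=0$ for $s\le t$. Let $n_u$ solve the Volterra equation
$$n_u(r)+\int_0^rK(u-r,0;u-r')\,n_u(r')\,dr'=1 .$$
Its kernel is $(r-r')^{-1/2}$ times a smooth function. By the Neumann series and (8.4), every $u$-derivative of $n_u$ is bounded and differs by $O(\|\phi\|)$ from its value at $\phi=0$.

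The double layer potential
$$w^\phi(t,\xi;u)=\int_0^\infty K(t,\xi;u-r)\,n_u(r)\,dr$$
is bounded and solves the backward equation. It vanishes for $t\ge u$, and for $t<u$ the jump relation gives it the boundary value $1$ at $\xi=0$. Away from $\xi=0$ it is smooth in all variables, and $w^\phi-w^0=O(\|\phi\|)$ in every $C^j$.

Take a smooth $\iota_0$ equal to $1$ on $[0,m/4]$ and to $0$ on $[m/2,b]$. Then $\Sigma^\phi=(\partial_t+\mathcal A^\phi)(\iota_0w^\phi)$ is smooth, vanishes for $t\ge u$, and satisfies $\Sigma^\phi-\Sigma^0=O(\|\phi\|)$ in every $C^j$. For $x\ge m/2$,
$$\partial_u^j\Psi^\phi=\mathbf E^\phi_{t,x}\int_t^\tau\partial_u^j\Sigma^\phi\,ds .$$
Let $Y_j$ denote the right side for $\phi=0$, defined for all $x\in[0,b]$. By the Schauder estimates, its first two $x$-derivatives are bounded. Hence
$$\partial_u^jD=\mathbf E^\phi_{t,x}\int_t^\tau\big[\partial_u^j(\Sigma^\phi-\Sigma^0)+(\mathcal A^\phi-\mathcal A)Y_j\big]ds=O(\|\phi\|),$$
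which is (8.7).

Replacing $\phi$ by $\eta\phi$ and letting $\eta\to0$ gives the same bounds for $D^1$. Interpolation with (8.6) then shows that $Z_j:=\partial_u^j(D-D^1)$ is uniformly $o(\|\phi\|)$ for $j\le2$ and $x\ge m/2$.

*Step 4. Regularity in the starting time.* Near $x=b$, the operator $\mathcal A$ has constant coefficients and $\mathcal A^\phi=\mathcal A-\dot\phi\,\partial_x$. Take $u-t$ near $T$. By (8.7) and the local Neumann estimate, $\partial_u^jD=O(\|\phi\|)$ in $\mathcal H^{5/2}$. Moreover
$$(\partial_t+\mathcal A)Z_j=\dot\phi\,\partial_x\partial_u^jD,\qquad\partial_xZ_j(t,b;u)=0 .$$
The right side and its $x$-derivative are $O(\|\phi\|^2)$ in $\mathcal H^{1/2}$.

Apply the Neumann estimate to $Z_j$, and then the Dirichlet estimate to $\partial_xZ_j$. This gives $\partial_xZ_j=o(\|\phi\|)$ in $\mathcal H^{5/2}$. In particular, $\partial_x^2Z_j$ has Hölder norm $o(\|\phi\|)$ in $t$, with exponent $3/4$.

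At $x=b$ we have $\partial_tZ_j=-\frac12\sigma^2\partial_x^2Z_j$. So $t\mapsto Z_j(t,b;u)$ is $o(\|\phi\|)$ in $C^{7/4}$ for $j\le2$. Setting $u=t+T$ gives
$$F_b(\phi)(t)=\psi^b(T,b)+D^1(t,b;t+T)+o(\|\phi\|)\quad\text{in }C^{7/4}.\tag{8.8}$$

*Step 5. The linear term.* Subtracting $\phi\iota\Psi_x^0$ from $D^1$ removes the source created by the substitution and leaves the value at $b$ unchanged. It changes the $x$-derivative at $b$ to $-2\sigma^{-2}\phi\,\partial_r\psi^b$. For the stationary reserve started at $b$, we have $\mathbf E\,dL_s=\frac\sigma2P(s,d)\,ds$. Itô's formula gives
$$-D^1(t,b;t+T)=\frac1\sigma(k\phi)(t)-\mathbf E_b\int_0^{T\wedge\tau}\alpha(t+s,R_s)\big(\sigma^2A\psi^b_{xx}+\lambda\psi^b_x\big)(T-s,R_s)\,ds.\tag{8.9}$$

By (8.3),
$$v(t,x)=-g_{xx}(b-)\,\mathbf E_x\int_0^\tau e^{-cs}\phi(t+s)\,dL_s .$$
For $x\le m$, the transition density from $x$ to $b$ is smooth in time and vanishes to all orders at time $0$. Its mixed derivatives, up to order two in $x$, are bounded. Hence $\alpha(\cdot,x)$ is obtained from $\phi$ through a kernel that, together with its $s$-derivative, is $O(e^{-cs})$. The other factor in (8.9) is integrable, since the density of $R_s$ is $O(x)$ near $0$. So the last term of (8.9) is given by an integrable kernel of bounded variation.

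Near $s=0$, the density $P(s,d)$ differs from that of a reflected Brownian motion with drift $\nu_2$ by a smooth function. Thus $P(s,d)-\sqrt{2/(\pi s)}$ has bounded variation on $(0,T)$. It follows that the right side of (8.9) has kernel $C_bJ+k_*$, where $C_b=\sqrt2f(T,d)/\sigma$ and $k_*$ is integrable with bounded variation. By (6.1),
$$\|J^{-1}k_*\|_{L^1}\le\|k_*\|_{L^1}+C\|k_*\|_{L^1}^{1/2}\operatorname{Var}(k_*)^{1/2},$$
where $J^{-1}k_*$ is the kernel of the composed operator.

Put $M_b=C_b^{-1}J^{-1}k_*$. Then (8.8) becomes (6.2). The kernel $k_*$ is continuous in $b$ in $L^1$, with locally bounded variation norm, so $M_b$ is continuous in $L^1$. All the estimates above are locally uniform in $b$.

Shift invariance and dependence on the future follow from the definition of $F_b$ and from (6.1). Finally, let $\phi_n\to\phi$ locally uniformly within a small ball. Compactness and the uniqueness in Step 1 give $a^{\phi_n}\to a^\phi$ locally uniformly. Hence $F_b(\phi_n)\to F_b(\phi)$ pointwise, and the $C^{7/4}$ bound together with (6.1) gives the continuity of $\mathcal R_b$. For $F_b$, a small change of $b$ is the same as adding a constant to $\phi$, so the continuity is joint. $\square$

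### Proof of Lemma 6.2

On each side of $\ell$ the drift is constant, so $v_z'$ and $g'$ satisfy the same equations as $v_z$ and $g$. Therefore
$$\tfrac12h_z''+\Big(\nu+\frac{g''}{g'}\Big)h_z'+zh_z=0,\qquad h_z'=\frac{2\big[(c-z)v_zg'-cgv_z'\big]}{(g')^2}.\tag{8.10}$$

The number $\chi_b(z)$ is the right side of (8.9) at $t=0$ for $\phi(s)=e^{zs}$. Write $\psi=\psi^b$. On $(0,\ell)$ we have $g''/g'=A'/A-\theta$, and (8.3) and (8.5) give
$$\alpha=-\frac\kappa\sigma Ah_z'e^{zs},\qquad\sigma^2A\psi_{xx}+\lambda\psi_x=\frac1A\Big(\psi''-\frac{g''}{g'}\psi'\Big).$$
Put $Y(s,\xi)=e^{zs}h_z(\xi)\psi'(T-s,\xi)$. By (8.10),
$$(\partial_s+\mathcal A)Y=e^{zs}h_z'\Big(\psi''-\frac{g''}{g'}\psi'\Big).$$
Green's formula now gives
$$\sigma\chi_b-\hat k=\kappa\int_0^T\!\!\int_0^\ell P\,(\partial_s+\mathcal A)Y\,d\xi\,ds=\kappa\int_0^T\Big[\tfrac12PY'-\Phi Y\Big]_{\xi=0}^{\xi=\ell-}ds .$$
There is no term at $s=0$, because the reserve starts above $\ell$. There is none at $s=T$, because $\psi'$ concentrates at $0$, where $P$ vanishes.

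Substituting $\psi''(r,\ell-)=2f(r,\ell)+2\nu_1q(r,\ell)$ and $\Phi(s,0)=f(s,d)$ gives (6.3). For $z=0$ we have $h_0\equiv1$, so the double integral vanishes. This gives the second identity. $\square$

### Proof of Lemma 6.3

By (8.10), $h_z$ is $C^1$ and $h_z'(0)=0$. Hence $h_z(\xi)=\mathbf E_\xi e^{z\tau_d}$, where $\tau_d$ is the hitting time of $d$ for a diffusion with drift $\nu+g''/g'$ reflected at $0$. So $|h_z|\le1$.

On $[0,\ell]$, the function $v_z$ is proportional to $e^{-\nu_1\xi}\sinh r_1\xi$. As $\delta\to0$ we have $\ell\to\infty$, while $\operatorname{Re}r_1\ge\max\{\rho_1,|r_1|/\sqrt2\}$. Therefore, uniformly in $z$,
$$\frac{v_z'(\ell)}{v_z'(0)}=\tfrac12e^{(r_1-\nu_1)\ell}\Big(1-\frac{\nu_1}{r_1}+o(1)\Big),\qquad\frac{2(c-z)v_z(\ell)}{v_z'(\ell)}=r_1+\nu_1+o(1).$$
Since $g$ is proportional to $v_0$, the first formula gives the claim about $E_1$. The second, with (8.10), gives the bound for $h_z'(\ell)$.

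Solving the equation on $[\ell,d]$ and using $\rho_1+\nu_1=\theta\to\nu_2$, we obtain
$$\frac{v_z'(d)}{v_z'(\ell)}=e^{-\nu_2y}\big(\cosh r_2y+\Gamma(z)\sinh r_2y\big),\qquad\Gamma(z)=\frac{r_1-\rho_1}{r_2}+o(1).$$
Hence
$$E_2=\frac{1+\Gamma(0)+(1-\Gamma(0))e^{-2\rho_2y}}{1+\Gamma(z)+(1-\Gamma(z))e^{-2r_2y}}.$$
The numbers $r_1-\rho_1$ and $r_2$ lie in the same closed quadrant, so $\operatorname{Re}\Gamma\ge-o(1)$. Also $\Gamma$ is bounded and $y\ge y_0>0$. The denominator is therefore bounded away from zero, and the claims about $E_2$ follow. $\square$

### Proof of Lemma 6.4

*(a) Growth of the density of the bankruptcy time.* Put $p=\ell^2/(4T^2)$, which tends to infinity. We claim that, for $\xi\ge\ell$,
$$e^{-pr}f(r,\xi)\ \text{is nondecreasing on }[0,T].\tag{8.11}$$

By the product formula for the Green function, the Laplace transform of $f(\cdot,\xi)$ at $s$ is a positive constant times the product of two factors. The first is the Laplace transform of the transition density from $\xi$ to $\ell$. The second is $\sqrt{\nu_1^2+2s}/\sinh(\ell\sqrt{\nu_1^2+2s})$, which is the transform of a positive multiple of
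$$e^{-\nu_1^2r/2}\,r^{-5/2}\sum_{n=1,3,5,\dots}(n^2\ell^2-r)\,e^{-n^2\ell^2/(2r)}.$$
For large $\ell$, each term is positive on $(0,T]$ and has logarithmic derivative at least $p$ there. Convolution with a nonnegative function preserves the monotonicity in (8.11), so the claim holds.

*(b) The kernel $k_2$ is negligible.* Let $w(\xi)=\mathbf E_\xi e^{-p\tau_\ell}$, where $\tau_\ell$ is the time at which the stationary reserve hits $\ell$. The strong Markov property and (8.11) give $f(r,\xi)\le f(r,\ell)w(\xi)$ for $\xi\ge\ell$. Integrating the equations for $\psi^b$ and $w$ over $[\ell,d]$, we get
$$q(r,\ell)=2\int_\ell^de^{2\nu_2(\xi-\ell)}f(r,\xi)\,d\xi\le\frac{|w'(\ell)|}{p}f(r,\ell)\le\frac{\nu_2+\sqrt{\nu_2^2+2p}}{p}f(r,\ell).$$
The last step holds because reflection at $d$ shortens $\tau_\ell$. Thus $k_2\le o(1)k_1$.

*(c) Total masses.* The functions $P(s,d)$ and $q(s,0)$ are nonincreasing in $s$. For the first, this follows from the spectral expansion on the diagonal. The second is the slope at $0$ of the survival probability.

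The drift is uniformly bounded, and it is constant within a fixed distance of each end of $[0,d]$. Hence both functions are asymptotic to $\sqrt{2/(\pi s)}$ as $s\to0$, uniformly in $\delta$ and $b$. By (8.11), the probability measure proportional to $s^{-1/2}f(T-s,d)\,ds$ concentrates at $0$. So $k/\hat k(0)$ concentrates at $0$, and $\hat k_3(0)/\hat k(0)\to1$. With (b) and Lemma 6.2,
$$\frac{\hat k_1(0)}{\hat k(0)}\to1,\qquad\frac{\hat k_2(0)}{\hat k(0)}\to0,\qquad\frac{\hat k_3(0)}{\hat k(0)}\to1.\tag{8.12}$$

*(d) If $y$ stays bounded, then $k_1/\hat k_1(0)$ concentrates at $0$.* Fix $s_0\in(0,T)$. Since $\int_0^T(P+\Phi)(s,\ell)\,ds\le C$, parts (a) and (b) give
$$\int_{s_0}^Tk_1\,ds\le Cf(T-s_0,\ell),\qquad\int_0^{s_0/2}k_1\,ds\ge e^{ps_0/2}f(T-s_0,\ell)\int_0^{s_0/2}P(s,\ell)\,ds .$$
The last integral is bounded below when $y$ is bounded, which proves the claim.

*(e) A lower bound for $\hat k$.* For $p\ge1$ the function $e^sk(s)$ is nonincreasing. Integration by parts gives, for $z\ne0$,
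$$|z\hat k(z)|\ge\operatorname{Re}\int(1-e^{zs})\,(-dk(s))\ge\int_0^T(1-\operatorname{Re}e^{zs})\,k(s)\,ds>0 .$$
So $\hat k$ has no zeros.

Let $|z|\ge1/T$ and $t=1/(2|z|)$. On $[0,t]$ we have $\operatorname{Re}e^{zs}\ge1/2$ and $1-\operatorname{Re}e^{zs}\ge|zs|^2/C$. If $\int_t^Tk\le\hat k(0)/10$, then $\operatorname{Re}\hat k(z)\ge\hat k(0)/3$. Otherwise $k\ge\hat k(0)/(10T)$ on $[0,t]$, and we use the last display. In both cases
$$|\hat k(z)|\ge\frac{\hat k(0)}{C|z|^2}.\tag{8.13}$$

*(f) Conclusion.* Divide (6.3) by $\hat k(z)$. It suffices to prove the estimate along sequences with $\delta\to0$ of the following three types.

- If $|z|\to\infty$, Lemma 6.3 shows that $h_z(\ell)$, $h_z'(\ell)$ and $h_z(0)$ decay faster than any power of $|z|$. The estimate follows from (8.12) and (8.13).
- If $z\to0$, then $e^{zs}\to1$ uniformly on $[0,T]$, and (8.12) applies directly.
- If $z\to z_0\ne0$, then $\hat k(z)/\hat k(0)\to1$ by (c), and $h_z(0)\to0$ by Lemma 6.3. The term with $k_2$ tends to zero by (8.12). Along a subsequence, either $y\to\infty$ and $h_z(\ell)\to0$, or $y$ is bounded and $\hat k_1(z)/\hat k(0)\to1$ by (d).

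This proves the lemma. $\square$

## 9. Appendix

Let $\mu<\lambda<2\mu$. We record the stationary solution of [17] and [13] in the coordinate $\xi$. On $[0,\ell]$,
$$A=\frac{2\delta}{\lambda}\cdot\frac{\theta^2+2ce^{2\rho_1\xi}}{\theta^2+2c},\qquad x=\sigma\int_0^\xi A,\qquad g=\text{const}\cdot e^{-\nu_1\xi}\sinh\rho_1\xi,$$
where $\ell$ is the point at which $A=1$.

Using $\rho_1+\nu_1=\theta$ and $\rho_1-\nu_1=2c/\theta$, one checks that $g_x$ is proportional to $e^{-\theta\xi}$ and that
$$\frac{g_{xx}}{g_x}=-\frac{\lambda}{\sigma^2A},\qquad cg=\Big(\frac{\lambda A}2-\delta\Big)g_x .$$
These identities say that $H(g_x,g_{xx})=cg$ with maximizer $A$.

On $[m,b]$ we have $A=1$, and $g$ continues as a $C^2$ solution of $\mathcal L^1g=cg$. The constant is fixed by $g_x(b)=1$. Only this constant depends on $b$, so $A$ and $m$ do not.

For $x\ge m$, the ratio $G=g_{xx}/g_x$ solves
$$\tfrac12\sigma^2(G_x+G^2)+\mu G=c,\qquad G(m)=-\lambda/\sigma^2 .$$
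The initial value lies between the two stationary points of this equation. So $G$ increases strictly to $(\rho_2-\nu_2)/\sigma$, and its zero is $b_0$. For $b>b_0$ it follows that
$$0<\kappa<\frac{\rho_2-\nu_2}{\theta}<\kappa_0 .$$

As $\delta\to0$, these formulas give the following facts:

- $\ell=(2\rho_1)^{-1}\log(1/\delta)+O(1)$;
- $m$ and $b_0$ stay bounded;
- $y\ge(b_0-m)/\sigma\ge y_0$ for a fixed $y_0>0$;
- $\kappa\to\kappa_0$ if also $y\to\infty$.
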